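# Optimal Complexity in Decentralized Training with Randomly Active Workers

Claude

*Autonomous unpublished manuscript*

## Abstract

Workers in a decentralized system are rarely all available at once, and their absences are often correlated. We determine the communication complexity of smooth non-convex training, up to universal constants, for **every** distribution of the set of active workers. Apart from the time needed to hear from everyone once, it is $\Theta((\tau+D)\Delta L/\epsilon^2)$ over graphs of diameter $D$. Here $\tau$ is the least number such that, for all $t$, the workers seen in $t$ iterations determine an average of bounded vectors to error $\tau/(t+1)$. The lower bound covers all randomized algorithms. It is attained by DeFore, a method that evaluates gradients at forecasts of future iterates. As consequences, we settle the communication term in a question of Lu and De Sa on asynchronous training, and show that on a grid one travelling token is as fast as the whole network communicating in parallel.

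## 1 Introduction

A parallel learning system can be described by three layers: its application, its protocol and its topology. Lu and De Sa [1] used this description to find the optimal complexity of synchronous training. With $n$ workers, $B$ gradient queries per iteration and diameter $D$, it is

$$\Theta\Big(\frac{\Delta L\sigma^2}{nB\epsilon^4}+\frac{\Delta LD}{\epsilon^2}\Big).$$

More local computation reduces the first term. The second term, the communication complexity, remains however large $B$ is.

**Workers come and go.** This result needs every worker in every iteration. In their Appendix C.1, Lu and De Sa extend the lower bound to one randomly chosen worker per iteration, and leave open how it should depend on the way workers are chosen. In practice that choice can be strongly correlated, since devices share time zones, racks and power supplies.

**Correlation changes the rate.** In each of the last three rows of Table 1, every worker is active with probability of order $n^{-1/2}$. Their optimal rates nevertheless differ by polynomial factors.

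*Table 1: The optimal slowdown $\tau$, up to constants. The last two rows arrange the workers in a square array.*

| Active set in one iteration | $\tau$ |
|---|---|
| Everyone | $1$ |
| A uniform set of $m$ workers | $1+\sqrt n/m$ |
| Independent workers, with probabilities $p_1\le\dots\le p_n$ | $1+\max_k\sqrt k/(np_k)$ |
| Everyone with probability $n^{-1/2}$, otherwise no one | $n^{1/2}$ |
| A random row | $n^{1/4}$ |
| A random row and a random column | $1$ |

This leads to the question: *which property of the activation law determines the cost of training?* We show that the cost is determined by how well the law estimates averages, with no logarithmic loss.

- In Section 4, we prove a lower bound for every activation law, allowing local steps and messages of any size.
- In Section 5, we match it with DeFore.
- In Section 6, we evaluate $\tau$ for concrete laws, and give tight bounds for sleeping workers and for a single token.

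Our results concern the communication term. The upper bounds need a polylogarithmic query budget when gradients are exact, and a budget large enough to average out the noise otherwise.

## 2 Related Work

**Decentralized and asynchronous training.** Optimal synchronous rates appear in [1, 2]. Tyurin and Richtárik [3] treat unequal computation and communication times, and Tyurin [4] treats bandwidth limits. Even [5] gives a token method whose rate depends on the hitting time of a random walk. Convergence under irregular participation is studied in [6, 7], and variance reduction under arbitrary sampling in [8, 9]. We know of no matching bounds for general correlated activation.

**Variance reduction.** SPIDER and PAGE [10, 11] solve finite sums with $O(n+\sqrt n\Delta L/\epsilon^2)$ queries. Peng, Tang and Jia [12] proved this optimal for individually smooth components. We take nested reference points from Zhou, Xu and Gu [13]. Our estimation error is an average-case quadrature error, as in [14]. The row-and-column estimator combines Gordon's blending formula [15] with the Hoeffding decomposition. Lemma 2 adapts the classical square function of second differences [16].

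**Lower bounds.** We use the zero-chain and random-rotation methods of [17, 18], and the idea of splitting a chain between distant workers [1, 2]. Our chain can embed an arbitrary averaging problem in each link.

*Table 2: Communication complexity, with $K=\Delta L/\epsilon^2$ large.*

| System | Earlier bound | This paper |
|---|---|---|
| Any activation law | $\Omega(DK)$ [1] | $\Theta(t_{\rm cov}+(\tau+D)K)$ |
| One uniform worker, others asleep, $D\ge2$ | $\Omega(DK)$ [1] | $\Theta(nDK)$ |
| One token on a square grid | $\tilde O(nK)$ [5] | $\Theta(n+\sqrt nK)$ |

## 3 Setting

There are $n\ge2$ workers, and the objective is $f=\frac1n\sum_if_i$. We write $K=\Delta L/\epsilon^2$ and assume $K\ge K_0$, a sufficiently large universal constant. All hidden constants are universal.

### 3.1 Application Layer

**Function class.** In $\mathcal F_{\Delta,L}$, each $f_i$ is $L$-smooth and $f(0)-\inf f\le\Delta$. The dimension is unrestricted. No similarity between the $f_i$ is assumed.

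**Oracle class.** A query by worker $i$ returns an independent unbiased estimate of $\nabla f_i(x)$ with variance at most $\sigma^2$, where $\sigma\ge0$.

### 3.2 Protocol Layer

**Activation law.** The active sets $S_1,S_2,\ldots\subseteq[n]$ are independent draws from a law $\nu$. We number the workers so that $p_i=\Pr[i\in S_1]$ satisfy $0<p_1\le\dots\le p_n$. Put $U_t=S_1\cup\dots\cup S_t$.

**Algorithm class.** In iteration $t$, each worker reads the states that its neighbors had after iteration $t-1$. Each worker in $S_t$ then makes up to $B$ queries, possibly adaptively. Finally the workers update their states. Thus inactive workers relay information but do not query. Section 6.2 removes the relaying.

States have unrestricted size, and the output $\hat x_t$ may depend on all of them. Algorithms may share randomness, and they know $\nu$, the graph, the iteration count and the problem parameters.

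### 3.3 Topology Layer

The class $\mathcal G_{n,D}$ consists of the connected graphs on the workers with diameter $D$.

### 3.4 Complexity Measures

As in [1], $T_\epsilon$ is the first $t$ with $\mathbb E\|\nabla f(\hat x_t)\|\le\epsilon$. Let $T^\star(G)$ be its infimum over algorithms, in the worst case over functions and oracles.

Two quantities describe $\nu$. The first is the **cover time**

$$t_{\rm cov}=\min\{t:\Pr[U_t\ne[n]]\le1/K\}.$$

For the second, call a family $u=(u_1,\dots,u_n)$ of Euclidean vectors of norm at most one a **field**, and let $\bar u$ be its average. Define

$$\operatorname{err}(t)^2=\sup_u\ \mathbb E\operatorname{dist}^2\big(\bar u,\ \operatorname{span}\{u_i:i\in U_t\}\big),\qquad \tau=\sup_{t\ge0}\,(t+1)\operatorname{err}(t).$$

We call $\tau$ the **averaging time**. It is at least one because $\operatorname{err}(0)=1$. It is finite because $\operatorname{err}(t)^2\le\Pr[U_t\neq[n]]$ decays exponentially.

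## 4 Lower Bound

**Theorem 1.** *For every $\nu$, $B$ and $\sigma$, and every connected graph $G$,*
$$T^\star(G)=\Omega(t_{\rm cov}+\tau K).$$
*For each $1\le D\le n-1$, some $G\in\mathcal G_{n,D}$ has*
$$T^\star(G)=\Omega\big(t_{\rm cov}+(\tau+D)K\big).$$

**How the parameters enter.** A field with $\|\bar u\|=\delta$ yields a chain of about $\delta K$ links. Passing a link requires estimating a fresh copy of $\bar u$ to error $\delta/2$. If this takes $t$ iterations, the chain takes about $t\delta K$. A suitable field makes $t\delta$ comparable to $\tau$.

**Relation to known bounds.** When everyone is active, $\tau=t_{\rm cov}=1$, and we recover the communication term of [1]. For one uniform worker, $\tau=\Theta(\sqrt n)$, which agrees with [12]. In that case, the theorem shows that further queries per activation do not help.

## 5 DeFore: Optimal Complexity for Every Activation Law

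Nested variance reduction estimates a gradient by adding corrections computed over windows of increasing length. Under a general law, every window length can be equally difficult, and errors then accumulate over the levels in two ways. Biases add linearly, and one movement of the iterate is charged to every level. The next two lemmas remove these losses.

**Lemma 1 (unbiased weights).** *For every $t\ge1$ there are weights $w=w(U_t)\in\mathbb R^n$, vanishing outside $U_t$, such that $\mathbb Ew_i=1/n$ for all $i$ and, for every field $u$,*
$$\mathbb E\Big\|\sum_iw_iu_i-\bar u\Big\|^2\le\frac{100\tau^2}{t^2}.$$

The weights may be negative, and they do not depend on the field. They solve a convex program that depends only on $\nu$ and may be exponentially large. Explicit weights are available for the laws in Corollary 1(a) and (b) below.

To remove the second loss, we replace stale reference points by linear forecasts. Set

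$$N=\lceil16K\rceil,\quad J=\lceil\log_2N\rceil,\quad R=\lceil300\tau\rceil,\quad b=1+\lceil12J\sigma^2/\epsilon^2\rceil.$$

Let $P$ be the power of two in $[\sqrt J,2\sqrt J)$, and put $x_k=0$ for $k\le0$. For $0\le\ell\le J$ and $0\le k<N$, define

$$h_\ell=2^{\ell+1}-2,\qquad q_\ell=\max\{1,2^\ell/P\},\qquad s_\ell(k)=q_\ell\lfloor k/q_\ell\rfloor-h_\ell,$$
$$y_\ell(k)=2x_{s_\ell(k)}-x_{s_\ell(k)-h_\ell}.$$

The point $y_\ell(k)$ forecasts $x_k$ about $h_\ell$ steps ahead. Note that $y_0(k)=x_k$ and $y_J(k)=0$. Rounding by $q_\ell$ lets nearby steps share a forecast.

**Lemma 2 (forecast errors).** *Every such sequence satisfies*
$$\sum_{k=0}^{N-1}\sum_{\ell=0}^{J-1}4^{-\ell}\|y_\ell(k)-y_{\ell+1}(k)\|^2\le900\sum_{k=0}^{N-1}\|x_{k+1}-x_k\|^2.$$

The constant does not depend on $J$. With stale iterates in place of forecasts, a straight trajectory would force a constant of order $J$.

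DeFore runs in $N$ phases. For $\ell<J$, **job** $(\ell,k)$ computes an estimate $c_\ell(k)$ of $\nabla f(y_\ell(k))-\nabla f(y_{\ell+1}(k))$. It is open for $2^\ell$ phases, starting with phase $s_\ell(k)$, and both points are known when it opens. Jobs with the same level and start coincide and are run once. If $s_\ell(k)<0$, both points are zero and we set $c_\ell(k)=0$.

A **poll** is one draw of the active set whose replies reach a fixed root worker. Every gradient below is an average of $b$ fresh queries.

> **Algorithm 1: Decentralized Training with Forecasts (DeFore)**
>
> 1. Run $t_{\rm cov}$ polls for the gradients at $0$. If some worker is missing, output $0$. Otherwise average one reply per worker to obtain $g_{\rm init}$.
> 2. In phase $k=0,\dots,N-1$:
>    - Broadcast the two points of every open job.
>    - Run $R$ polls. Each active worker returns its gradient difference for every open job.
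>    - For each job that now closes, combine the first replies of the workers using Lemma 1. At level $\ell$, use $t=R2^\ell$.
>    - Set $g_k=g_{\rm init}+\sum_{\ell<J}c_\ell(k)$ and $x_{k+1}=x_k-g_k/(2L)$.
> 3. Output a uniformly chosen point among $x_0,\dots,x_{N-1}$.

At most $P$ jobs per level are open at once. The query budget needed is therefore

$$B_0=2JPb=O\Big(\log^{3/2}K\cdot\Big(1+\frac{\sigma^2\log K}{\epsilon^2}\Big)\Big).$$

**Theorem 2.** *Let $B\ge B_0$. For every $\nu$ and every $G\in\mathcal G_{n,D}$, DeFore has*
$$T_\epsilon=O\big(t_{\rm cov}+(\tau+D)K\big).$$

Together, Theorems 1 and 2 give, for $B\ge B_0$,

$$\boxed{\ \sup_{G\in\mathcal G_{n,D}}T^\star(G)=\Theta\Big(t_{\rm cov}+\frac{\Delta L\,(\tau+D)}{\epsilon^2}\Big).\ }$$

## 6 Optimal Complexity in Concrete Systems

### 6.1 Evaluating the Averaging Time

**Corollary 1.**

*(a) If $\Pr[i,j\in S_1]\le p_ip_j$ for all $i\ne j$, then $\tau=\Theta\big(1+\max_k\sqrt k/(np_k)\big)$.*

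*(b) If the workers form an array, and $S_1$ contains a uniform row and an independent uniform column, then $\tau\le2$.*

*(c) Every law has $\tau\le2/p_1$.*

**Comparison with two-level methods.** Consider (b) on a square array. The usual recipe averages $m$ independent one-iteration estimates per step and hears from everyone once every $m$ steps. It costs at least $m+\sqrt n/m\ge n^{1/4}$ iterations per step. DeFore needs $O(1)$ polls per step, because it uses the intersections of rows and columns drawn in different iterations.

### 6.2 Sleeping Workers

Now suppose that inactive workers neither read nor change their states. Let $H_D=\sum_{j\le D}1/p_j$.

**Theorem 3.** *Let $B\ge B_0$, and let inactive workers sleep. On the complete graph, $T^\star=\Theta(t_{\rm cov}+\tau K)$. For $2\le D\le n-1$ and $K\ge\log n$,*
$$\sup_{G\in\mathcal G_{n,D}}T^\star(G)=\Theta(H_DK).$$

One uniformly random worker per iteration is the case suggested in [1]. Its communication complexity is $\Theta(nDK)$ for $D\ge2$, and $\Theta(n\log(nK)+\sqrt nK)$ for $D=1$.

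### 6.3 A Single Token

Suppose that one worker is awake in each iteration and that the algorithm chooses which. We compare two graphs. One is the grid. The other, $\mathcal T_h$, is the complete 4-ary tree of height $h$, with each edge into depth $j$ replaced by a path of length $2^{h-j}$.

**Theorem 4.** *Let $B\ge B_0$. With one chosen worker per iteration:*

*(a) Every $n_1\times n_2$ grid has $T^\star=\Theta(n+DK)$. The bound $\Omega(DK)$ holds even if all workers are always awake.*

*(b) For $K\ge K_0n$, the tree $\mathcal T_h$ has $T^\star=\Theta(K\sqrt n\log n)$.*

The grid algorithm uses one token carrying $O(\log^{3/2}K)$ vectors. On both the square grid and the tree, any $m$ workers can be visited in $O(\sqrt{nm})$ moves. On the grid, the same moves serve every level of DeFore. On the tree, no algorithm can share moves in this way, and the logarithm is necessary.

## 7 Conclusion

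For every activation law, the averaging time determines the communication cost of non-convex training up to a constant. The matching algorithm combines unbiased quadrature with forecasts of the trajectory. We have not determined the joint dependence on $\nu$ and $\sigma$ for budgets below $B_0$, or the rate when activations are dependent across iterations.

## References

[1] Y. Lu and C. De Sa. Optimal complexity in decentralized training. ICML, 2021.

[2] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.

[3] A. Tyurin and P. Richtárik. On the optimal time complexities in decentralized stochastic asynchronous optimization. NeurIPS, 2024.

[4] A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.

[5] M. Even. Stochastic gradient descent under Markovian sampling schemes. ICML, 2023.

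[6] X. Gu, K. Huang, J. Zhang and L. Huang. Fast federated learning in the presence of arbitrary device unavailability. NeurIPS, 2021.

[7] S. Wang and M. Ji. A unified analysis of federated learning with arbitrary client participation. NeurIPS, 2022.

[8] S. Horváth and P. Richtárik. Nonconvex variance reduced optimization with arbitrary sampling. ICML, 2019.

[9] A. Tyurin, L. Sun, K. Burlachenko and P. Richtárik. Sharper rates and flexible framework for nonconvex SGD with client and data sampling. TMLR, 2023.

[10] C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

[11] Z. Li, H. Bao, X. Zhang and P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. ICML, 2021.

[12] Y. Peng, Z. Tang and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

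[13] D. Zhou, P. Xu and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

[14] K. Ritter. *Average-Case Analysis of Numerical Problems*. Springer, 2000.

[15] W. J. Gordon. Blending-function methods of bivariate and multivariate interpolation and approximation. SIAM J. Numer. Anal., 1971.

[16] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton, 1970.

[17] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[18] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

# Supplementary Material

## A Technical Proofs

### A.1 Proof of Theorem 1

We find a field that is slow to estimate, embed fields in a chain, and then derive the three terms.

**Step 1: a slow field.** A set $I$ **captures** $u$ if
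$$\operatorname{dist}(\bar u,\operatorname{span}\{u_i:i\in I\})\le\|\bar u\|/2.$$
For $\bar u\ne0$, let $\theta(u)$ be the first $t$ at which $U_t$ captures $u$. Independent stretches of $t_{\rm cov}$ iterations give $\mathbb E\theta(u)\le2t_{\rm cov}$.

**Lemma 3.** *Some field satisfies $\|\bar u\|\,\mathbb E\theta(u)\ge\tau/15$.*

*Proof.* Let $\beta=\sup_u\|\bar u\|\mathbb E\theta(u)$. A constant unit field shows that $\beta\ge1$. Fix any field, and let $r_t$ be the distance from its average to the span observed by time $t$.

At a stopping time $s$, project the field onto the orthogonal complement of the observed span. The result is a field whose average has norm $r_s$. Hence the conditional expected time to halve $r_s$ is at most $\beta/r_s$.

Fix $0<y\le1$. Along successive halvings, the reciprocals of the values above $y$ sum to at most $2/y$. So from any state, the expected time until $r_t\le y$ is at most $2\beta/y$. Apply Markov's inequality to successive stretches of $\lceil4\beta/y\rceil\le5\beta/y$ iterations. This gives
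$$\Pr[r_t>y]\le2\cdot2^{-(t+1)y/(5\beta)}.$$
Integrating against $2y\,dy$ yields
$$\mathbb Er_t^2\le\Big(\frac{10\beta}{(t+1)\ln2}\Big)^2.$$
Thus $\tau<15\beta$. ∎

We also have $\Pr[\theta>s+t]\le\Pr[\theta>s]\Pr[\theta>t]$. Summing over $s,t\ge0$ gives $\mathbb E\theta^2\le2(\mathbb E\theta)^2$. Geometric variables satisfy the same moment bound, and so does any sum $Z$ of independent variables of these kinds. The Paley–Zygmund inequality then gives

$$\Pr[Z>\mathbb EZ/2]\ge1/8.\tag{1}$$

**Step 2: a chain of fields.** We use the following standard fact about rotations.

**Lemma 4.** *Let $Q:\mathbb R^{n+1}\to\mathbb R^{d_0}$ be a uniformly random linear isometry. Let $E$ be a subspace and let $\operatorname{dist}(v,E)>1/2$. If $x$ depends only on $Q|_E$ and on independent randomness, then*
$$\Pr[\|x-Qv\|<1/4]\le\frac4{3(d_0-n)}.$$

*Proof.* Given $Q|_E$, write $Qv=p+r$. Here $p\in QE$ is known, and $r$ is uniform on a sphere of radius above $1/2$ in a space of dimension at least $d_0-n$. The event forces the angle between $r$ and $x-p$ below $30^\circ$. The squared cosine of this angle has mean at most $1/(d_0-n)$. Apply Markov's inequality. ∎

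A **schedule** specifies which workers read in each iteration, and which of those query. Given fields $u^1,\dots,u^M$ with nonzero averages, we track information by labels $(k,i)$. Initially nobody holds a label. A worker has **solved block $k$** if the indices $i$ of its labels $(k,i)$ form a set that captures $u^k$. Block $0$ is always solved.

A reading worker receives the labels that its neighbors held after the previous iteration. Then two rules apply until nothing changes:

- A worker that has solved block $k\ge1$ receives all labels of that block.
- A querying worker $i$ that has solved block $k<M$ receives $(k+1,i)$.

By induction, a worker holding a label of some block holds all labels of the earlier blocks.

**Lemma 5.** *There is a universal $c_1>0$ with the following property. Suppose that $\|\bar u^k\|\ge\delta$ for all $k$, and that $M+1\le c_1\delta K$. For any $B$, $T$ and $\zeta>0$, there is a random instance in $\mathcal F_{\Delta,L}$, with exact gradients, on which each algorithm satisfies the following with probability at least $1-\zeta$. Under every schedule of length $t\le T$ in which nobody solves block $M$, we have $\|\nabla f(\hat x_t)\|\ge32\epsilon$.*

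*Proof.* Put $u^{M+1}=u^M$ and realize each field in $\mathbb R^{n+1}$. For independent random isometries $Q_k$, let
$$a_{k,i}=Q_ku_i^k/\|\bar u^k\|,\qquad z_k=\frac1n\sum_ia_{k,i}.$$
Then $\|z_k\|=1$ and $\|a_{k,i}\|\le1/\delta$.

Let $\psi:\mathbb R^{d_0}\to[0,1]$ be a smooth radial function with a fixed nonincreasing profile. It equals $1$ for $\|x\|\le1/8$ and $0$ for $\|x\|\ge1/4$. Put
$$\Lambda=4+\sup\|\nabla\psi\|,\qquad\rho(x)=\psi(x/(8\Lambda))\,x.$$
Then $\rho(x)=x$ for $\|x\|\le\Lambda$, and $\|\rho\|\le2\Lambda$. The Jacobian $\rho'$ has norm at most $\Lambda-3$.

For $x=(x^1,\dots,x^{M+1})$ with $x^k\in\mathbb R^{d_0}$, define

$$F_i(x)=\frac12\|x\|^2-\sum_{k=1}^{M+1}\psi(x^{k-1}-z_{k-1})\Big(2\Lambda+\langle a_{k,i},\rho(x^k)\rangle\Big),\tag{2}$$

where the factor $\psi$ is replaced by $1$ for $k=1$. The average $F$ has the same form, with $z_k$ in place of $a_{k,i}$.

*Smoothness and range.* Each summand involves two adjacent blocks and has Hessian norm $O(1/\delta)$. Thus $F_i$ is $(C_0/\delta)$-smooth for a universal $C_0$. Also $F(0)-\inf F\le4\Lambda(M+1)$.

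*Large gradient.* Suppose that some block has $\|x^k-z_k\|>1/8$, and take the first such $k$. Its preceding factor $\psi$ equals one. The last factor in each summand of $F$ is nonnegative, and $\psi$ is radially nonincreasing. Hence, for some $\alpha\ge0$,
$$\nabla_kF=(1+\alpha)(x^k-z_k)+\big(z_k-\rho'(x^k)^\top z_k\big).$$
If $\|x^k\|\le\Lambda$, the second term vanishes. Otherwise, the first term has norm at least $\Lambda-1$ and the second at most $\Lambda-2$. In both cases $\|\nabla F\|\ge1/8$.

*Hidden information.* Fix the algorithm's randomness and a schedule in which nobody solves block $M$. Consider a simulated run, defined as follows. If the first block that worker $i$ has not solved by the end of the current iteration is $\kappa$, answer its queries using (2) with the summands $k>\kappa$ deleted.

By induction, the queries and state of each worker depend only on the vectors $a_{k,j}$ whose labels it holds. Its labels in block $\kappa$ do not capture $u^\kappa$, and it has none in later blocks. So Lemma 4 applies to each query and each block $k\ge\kappa$. It also applies to block $M+1$ of the output, which is independent of $Q_{M+1}$.

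There are finitely many schedules, queries and blocks. For large $d_0$, with probability at least $1-\zeta$, all these blocks satisfy $\|x^k-z_k\|\ge1/4$. The deleted summands then have zero gradient at every query. The real run therefore equals the simulated one, and its output has $\|\nabla F\|\ge1/8$.

*Scaling.* Set $f_i(x)=256\epsilon sF_i(x/s)$ with $s=256C_0\epsilon/(\delta L)$. These functions are $L$-smooth, and the gradient bound becomes $32\epsilon$. The initial gap is at most $\Delta$ when $c_1=(2^{18}\Lambda C_0)^{-1}$. ∎

Take $\zeta=1/16$ and average over instances. If block $M$ is unsolved at time $T$ with probability at least $1/8$, then on some fixed instance, all outputs up to time $T$ have gradient norm at least $32\epsilon$ with probability at least $1/16$. Therefore

$$\Pr[\text{nobody has solved block }M\text{ by time }T]\ge1/8\quad\Longrightarrow\quad T^\star>T.\tag{3}$$

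**Step 3: the three terms.**

*The term $t_{\rm cov}$.* In $\mathbb R^{n+1}$, let $v_i=e_0+ne_i-\sum_{j=1}^ne_j$. These vectors have average $e_0$. Since $e_0+e_j$ is orthogonal to every $v_i$ with $i\ne j$, the span of any proper subfamily is at distance at least $1/\sqrt2$ from $e_0$. Take
$$f_i(x)=\frac L2\|x\|^2-\sqrt{2\Delta L}\,\langle Qv_i,x\rangle.$$
The initial gap is $\Delta$. Fix a horizon and let $d_0$ be large. By Lemma 4, with probability at least $1/2$, every output produced before all workers have queried has gradient norm at least $\epsilon\sqrt{2K}/4$. This holds simultaneously for all schedules within the horizon.

Let $T$ be the largest integer with $\Pr[U_T\ne[n]]>8/\sqrt K$. On some fixed instance, every output up to time $T$ has expected gradient norm at least $\sqrt2\epsilon$. Four independent stretches of length $T+1$ all miss some worker with probability at most $8^4/K^2\le1/K$. Hence $T^\star\ge T+1\ge t_{\rm cov}/4$.

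*The term $\tau K$.* Take $u$ from Lemma 3. Put $\delta=\|\bar u\|$ and $m=\lfloor c_1\delta K/9\rfloor$. If $m=0$, then $\tau K=O(\mathbb E\theta(u))=O(t_{\rm cov})$, and we are done.

Otherwise, use $M=2m$ blocks that alternate between $u$ and a second field $u'$. With $n'=\lfloor n/2\rfloor$, let $u'_i=e_1$ for $i\le n'$, and $u'_i=\frac{n'}{n-n'}e_2$ for $i>n'$. No single worker captures $u'$, and $\|\bar u'\|\ge1/3$. So Lemma 5 applies with $\delta/3$.

Let $t_0=0$, and let $t_k$ be the first time at which $S_{t_{k-1}+1}\cup\dots\cup S_{t_k}$ captures $u$. We claim that nobody has solved block $2k$ by time $t_k$. By induction, labels of block $2k-1$ appear only after time $t_{k-1}$, so that block is unsolved before iteration $t_k$. In that iteration a worker can obtain only its own label of block $2k$, which does not capture $u'$. This proves the claim.

The time $t_m$ is a sum of $m$ independent copies of $\theta(u)$. By (1) and (3),
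$$T^\star\ge m\,\mathbb E\theta(u)/2=\Omega(\tau K).$$

*The term $DK$.* The case $D=1$ follows from $\tau\ge1$. For $D\ge2$, take a path with $D$ edges, and call its middle $\lfloor D/2\rfloor$ vertices the bridge. Attach the remaining workers as leaves to the second and second-to-last vertices. Do this so that the two sides $I_0,I_1$ of the bridge differ in size by at most one. The diameter is $D$, and each side has at least $n/6$ workers.

Use $M=\lfloor c_1K/6\rfloor-1$ fields that alternate between the indicators of $I_0$ and $I_1$. Solving block $M$ requires $M-1$ successive crossings of the bridge. In each crossing, the bridge workers must read in order, in distinct iterations. Thus (3) gives $T^\star=\Omega(DK)$. ∎

### A.2 Proof of Lemma 1

Put $\gamma=\tau/t$ and $\mu=(1/n,\dots,1/n)$.

**Rarely seen sets are small.** Let $I$ be nonempty and let $p=\Pr[S_1\cap I\ne\emptyset]$. The indicator field of $I$ gives $\operatorname{err}(k)\ge(|I|/n)(1-p)^{k/2}$. Taking $k=\lfloor1/(2p)\rfloor$ yields $|I|/n\le3\tau p$.

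Let $p'=\Pr[U_t\cap I\ne\emptyset]$. If $p'\le1/4$, then $tp\le-\ln(1-p')\le4p'/3$. Therefore

$$|I|/n\le4\gamma p'\qquad\text{whenever }p'\le1/4.\tag{4}$$

**Duality.** A *rule* assigns to each possible value of $U_t$ a weight vector supported on it. Unbiased rules exist because every $p_i>0$. The error
$$V(w,u)=\mathbb E\Big\|\sum_i(w_i-1/n)u_i\Big\|^2$$
is convex in $w$ and linear in the Gram matrix of $u$. These matrices form a compact convex set, and the error is coercive in $w$ for an orthonormal field. By the minimax theorem, it suffices to find an unbiased rule with $V\le100\gamma^2$ for each fixed field.

Fix $u$, and let $w^*$ minimize $V$ among unbiased rules. Let $\lambda\in\mathbb R^n$ be a Lagrange multiplier for the constraint $\mathbb Ew=\mu$. Then $V(w^*,u)\le V(w,u)$ for every rule $w$ with

$$\mathbb E\langle\lambda,w-\mu\rangle\ge0.\tag{5}$$

We construct such a rule. If $\lambda=0$, orthogonal projection gives $V\le\gamma^2$.

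**Construction.** For $\lambda\ne0$, put $Z=\max_{i\in U_t}|\lambda_i|$, with $Z=0$ if $U_t$ is empty. Let $s^2=\mathbb EZ^2>0$. For $y\ge2s$, Markov's inequality and (4) give
$$\frac1n\,\big|\{i:|\lambda_i|>y\}\big|\le4\gamma s^2/y^2.$$
For $I=\{i:|\lambda_i|>2s\}$, integration then gives
$$\frac{|I|}n\le\gamma,\qquad\frac1n\sum_{i\in I}|\lambda_i|\le4\gamma s.$$

Consider the field that equals $(u_i,\lambda_i/(2s))/\sqrt2$ outside $I$ and zero on $I$. Let $w^0$ be coefficients of the projection of its average onto the observed span, chosen to vanish on $I$. Since $\operatorname{err}(t)\le\gamma$,
$$\sqrt{V(w^0,u)}\le(\sqrt2+1)\gamma,\qquad\mathbb E\langle\lambda,\mu-w^0\rangle\le(2\sqrt2+4)\gamma s\le7\gamma s.$$

Choose $i^*\in U_t$ attaining $Z$, and let $w^1=(7\gamma/s)\lambda_{i^*}e_{i^*}$. Take $w^1=0$ if $U_t$ is empty. Then
$$\mathbb E\langle\lambda,w^1\rangle=7\gamma s,\qquad\mathbb E\Big\|\sum_iw_i^1u_i\Big\|^2\le49\gamma^2.$$
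So $w=w^0+w^1$ satisfies (5), and $\sqrt{V(w,u)}\le(8+\sqrt2)\gamma\le10\gamma$. ∎

### A.3 Proof of Lemma 2

Extend the sequence by $x_k=x_N$ for $k>N$. Put $v_k=x_{k+1}-x_k$ and $\mathcal E=\sum_k\|v_k\|^2$.

First consider the unrounded forecast $\tilde y_\ell(k)=2x_{k-h_\ell}-x_{k-2h_\ell}$. The sequence $x-\tilde y_\ell$ is a convolution of $v$. Its Fourier multiplier has modulus $|1-e^{ih_\ell\omega}|^2/a$, where $a=|1-e^{i\omega}|$. Since $|1-e^{ih_\ell\omega}|\le2\min\{1,2^\ell a\}$,
$$\sum_\ell4^{-\ell}\frac{|1-e^{ih_\ell\omega}|^4}{a^2}\le16\sum_\ell\min\{(2^\ell a)^2,(2^\ell a)^{-2}\}\le\frac{128}3.$$
Plancherel's identity gives
$$\sum_{k,\ell}4^{-\ell}\|x_k-\tilde y_\ell(k)\|^2\le43\mathcal E.$$

Next consider the rounding. The squared increments of $\tilde y_\ell$ sum to at most $9\mathcal E$. Each difference $\tilde y_\ell(k)-y_\ell(k)$ contains at most $q_\ell-1$ increments, and each increment occurs in at most $q_\ell-1$ differences. Since $q_0=1$ and $q_\ell-1\le2^\ell/P$,
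$$\sum_{k,\ell}4^{-\ell}\|\tilde y_\ell(k)-y_\ell(k)\|^2\le9J\mathcal E/P^2\le9\mathcal E.$$

By the triangle inequality, $\sum_{k,\ell}4^{-\ell}\|x_k-y_\ell(k)\|^2\le100\mathcal E$. Shifting $\ell$ by one changes the weight by a factor of four. The square root of the sum in the lemma is therefore at most $10\sqrt{\mathcal E}+20\sqrt{\mathcal E}$. ∎

### A.4 Proof of Theorem 2

Condition on a successful initialization, and fix $k$. Let
$$\xi_\ell=c_\ell(k)-\big(\nabla f(y_\ell(k))-\nabla f(y_{\ell+1}(k))\big).$$
Telescoping gives
$$g_k-\nabla f(x_k)=g_{\rm init}-\nabla f(0)+\sum_{\ell<J}\xi_\ell.$$

For $\ell\ge1$, the number $q_{\ell-1}$ divides $q_\ell$, and $h_\ell-h_{\ell-1}=2^\ell$. Hence $s_\ell(k)+2^\ell\le s_{\ell-1}(k)$. So each job closes before the next finer job for the same $k$ opens.

When a job opens, its two points are fixed and its polls are independent of the past. By Lemma 1, $\xi_\ell$ has conditional mean zero. The errors in the telescoping sum are therefore orthogonal in expectation.

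Apply Lemma 1 to the workers' gradient differences, whose norms are at most $L\|y_\ell(k)-y_{\ell+1}(k)\|$. Applied to an orthonormal field, the lemma also gives $\mathbb E\|w\|^2\le1/n+1/900\le1$, which bounds the effect of oracle noise. We obtain
$$\mathbb E\|\xi_\ell\|^2\le\frac{L^24^{-\ell}}{900}\,\mathbb E\|y_\ell(k)-y_{\ell+1}(k)\|^2+\frac{2\sigma^2}b.$$
With $\mathcal E$ as in A.3, Lemma 2 gives
$$\sum_{k<N}\mathbb E\|g_k-\nabla f(x_k)\|^2\le L^2\,\mathbb E\mathcal E+3JN\sigma^2/b.$$

Smoothness gives the standard descent inequality [11]:
$$f(x_{k+1})\le f(x_k)-\frac{\|\nabla f(x_k)\|^2}{4L}-\frac L2\|x_{k+1}-x_k\|^2+\frac{\|g_k-\nabla f(x_k)\|^2}{4L}.$$
After summing over $k$, the coefficient of $\mathbb E\mathcal E$ is negative. Therefore
$$\frac1N\sum_{k<N}\mathbb E\|\nabla f(x_k)\|^2\le\frac{4\Delta L}N+\frac{3J\sigma^2}b\le\frac{\epsilon^2}2.$$

Initialization fails with probability at most $1/K$, and $\|\nabla f(0)\|\le\sqrt{2\Delta L}=\epsilon\sqrt{2K}$. The output has expected gradient norm at most $\epsilon/\sqrt2+\epsilon\sqrt{2/K}\le\epsilon$.

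DeFore uses $t_{\rm cov}+NR$ polls. Broadcasting and gathering along a shortest-path tree add $O(D)$ iterations per phase. ∎

### A.5 Proof of Corollary 1

**(a)** Put $\phi=\max_k\sqrt k/(np_k)$. A field that is orthonormal on the first $k$ workers and zero elsewhere gives $\operatorname{err}(t)^2\ge k(1-p_k)^t/n^2$. Taking $t=\lfloor1/(2p_k)\rfloor$ shows that $\tau\ge\phi/3$.

For the upper bound, let $t\geq1$ and use $w_i=\mathbf 1\{i\in U_t\}/(n\Pr[i\in U_t])$. The hypothesis implies that the covariance matrix $C$ of $w$ has nonpositive off-diagonal entries. For every $x$,
$$x^\top Cx+|x|^\top C|x|\le2x^\top\operatorname{diag}(C)\,x,$$
so $C\preceq2\operatorname{diag}(C)$. Consequently,
$$\operatorname{err}(t)^2\le\frac2{n^2}\sum_k\frac1{e^{tp_k}-1}\le\frac2{n^2}\int_0^\infty\frac{dk}{e^{t\sqrt k/(n\phi)}-1}\le\frac{9\phi^2}{t^2}.$$
Thus $\tau\le\max\{1,6\phi\}$.

**(b)** Let $r_1,\dots,r_t$ and $c_1,\dots,c_t$ be the rows and columns drawn. Write $\bar u_{r\cdot}$ and $\bar u_{\cdot c}$ for row and column averages, and put $z_{rc}=u_{rc}-\bar u_{r\cdot}-\bar u_{\cdot c}+\bar u$. Then
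$$\frac1t\sum_s\bar u_{r_s\cdot}+\frac1t\sum_s\bar u_{\cdot c_s}-\frac1{t^2}\sum_{s,s'}u_{r_sc_{s'}}=\bar u-\frac1{t^2}\sum_{s,s'}z_{r_sc_{s'}}.$$
The left side uses only observed vectors. The array $z$ has zero row and column averages, so the $t^2$ error terms are orthogonal in expectation. Each has second moment at most one, since $z$ is an orthogonal projection of $u$. Hence $\operatorname{err}(t)\le1/t$.

**(c)** Dropping the unseen vectors gives error at most $1-|U_t|/n$. So $\operatorname{err}(t)^2\le(1-p_1)^t$, and $\tau\le2/p_1$. ∎

For the remaining entries of Table 1, the all-or-nothing law has $\operatorname{err}(t)^2=(1-p_1)^t$. A single random row has the same error as one uniform worker among $\sqrt n$. Row averages give one inequality, and fields that are constant on rows give the other.

### A.6 Proof of Theorem 3

On the complete graph, each active worker reads all earlier replies and can reconstruct the root's computation. So Theorems 1 and 2 apply. Now let $D\ge2$.

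**Lower bound.** Use the graph from A.1, with the $\lfloor D/2\rfloor$ least active workers on the bridge. The time for $M-1$ crossings is at least a sum of independent geometric variables with mean
$$(M-1)H_{\lfloor D/2\rfloor}\ge(M-1)H_D/3.$$
Apply (1) and (3).

**Upper bound.** Fix a shortest-path tree. A round trip from the root to a worker involves at most $D+1$ workers, each at most twice. Its expected duration is at most $2H_{D+1}\le4H_D$.

Treat each stretch of $\lceil8H_D\rceil$ iterations as one poll. Its active set consists of the workers whose round trips start and finish within the stretch. These sets are independent and identically distributed, and they contain each worker with probability at least $1/2$. Their law has averaging time at most $4$ by Corollary 1(c), and cover time $O(\log(nK))$. DeFore therefore takes $O(H_D(K+\log n))$ iterations. ∎

### A.7 Proof of Theorem 4

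Lemma 5 and the quadratic instance in A.1 hold simultaneously for all schedules. They therefore apply when the algorithm chooses the schedule.

**(a)** The quadratic instance gives $T^\star\ge n$. Assume that $n_1\ge n_2$. Alternate the indicator fields of the first and the last $\lceil n_1/3\rceil$ rows. These sets are at distance $\Omega(D)$, so Lemma 5 gives $\Omega(DK)$ under any schedule.

For the upper bound, initialize with one tour of length $O(n)$. Implement each poll by a closed walk from the root that covers a random row and a random column. This takes $O(D)$ iterations, and $O(K)$ polls suffice by Corollary 1(b).

The rows and columns can be drawn in advance, so the weights are known to the workers. The token then needs only two points and one running sum per open job. The iterates still depend only on draws from completed phases, so A.4 is unchanged.

**(b)** Let layer $j$ consist of the $4^j$ paths into depth $j$, without their upper endpoints. It has $2^{h+j}$ vertices, and $4^h\le n\le2\cdot4^h$.

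*Lower bound.* For each $1\le j\le h$, group the leaves by their ancestors at depth $j$. Give the groups orthonormal vectors, and give all other workers zero. The average of this field has norm at least $2^{-j-1}$.

Apply Lemma 5 to $\Theta(2^{-j}K)$ copies of this field, with gap $\Delta/h$, accuracy $\epsilon/\sqrt h$ and $\zeta=1/(2h)$. Add the $h$ resulting instances on disjoint coordinates. The sum lies in $\mathcal F_{\Delta,L}$. The lemma applies to each chain, with the other chains treated as shared randomness. So with probability at least $1/2$, the gradient norm is at least $32\epsilon/\sqrt2$ as long as half of the chains remain unsolved.

Between the first solutions of consecutive blocks of chain $j$, labels from at least $3\cdot4^{j-1}$ groups must reach one worker. For all but one of these groups, every vertex of the corresponding path in layer $j$ must wake. This takes at least $2^{h+j-1}$ activations in that layer. Solving chain $j$ therefore takes $\Omega(2^hK)$ activations in layer $j$. The layers are disjoint, so $T^\star=\Omega(h2^hK)$.

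*Upper bound.* Initialize with a full tour. In each poll, choose an index $j\in\{1,\dots,h\}$ with probability $2^{-j}$, and otherwise take $j=0$ and visit no one. If $1\le j<h$, visit $4^j$ independent uniform workers. If $j=h$, visit everyone. The tour has length $O(2^{h+j})$, so its mean length is $O(h2^h)$.

Estimating from the largest sample among $t$ polls gives
$$\operatorname{err}(t)^2\le\sum_{j=1}^h4^{1-j}e^{-t2^{-j}}=O(t^{-2}).$$
Thus $\tau=O(1)$, and the polls of DeFore have total expected length at most some $m=\Theta(h2^hK)$.

Each tour has length at most $2n$. By Chebyshev's inequality, the total exceeds $2m$ with probability at most $2n/m=O(1/\sqrt{K_0K})$. Output zero in that event. This adds $O(\epsilon/\sqrt{K_0})$ to the bound $\epsilon/\sqrt2$ from A.4, so the expected gradient norm is at most $\epsilon$. ∎
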